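\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\OA}{\mathrm{OPT}_A}
\newcommand{\ON}{\mathrm{OPT}_N}

\title{Strict Submodularity Limits the Power of Adaptivity\\ in Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{adaptive influence maximization} in triggering models with full-adoption feedback. Chen, Peng, Schoenebeck and Tao showed that submodularity alone does not bound the \emph{adaptivity gap}. We show that any fixed amount of strict submodularity makes the gap subpolynomial. Strictness is a local parameter $c\in[0,1]$. It equals $1$ for the independent cascade model and $0$ for the linear threshold model, and an arbitrarily small perturbation of the local rules makes it a positive constant in every triggering model.
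Our first result is that, for fixed $c>0$, the adaptivity gap on any $n$-vertex network is at most $\exp(O(\sqrt{\log n\log\log n}))$, whatever the budget, the degrees and the length of the cascades.
Our second result is that on acyclic networks the adaptive greedy policy is an $O(c^{-1}\log n)$-approximation to the optimal adaptive policy.
Finally, we show that this logarithm is necessary for every $c<1$. Adding any one negatively correlated rule to the independent cascade model makes the adaptivity gap, the greedy adaptivity gap and the approximation ratio of adaptive greedy all $\Omega(\log n)$. At $c=0$ the gap can be polynomial.
\end{abstract}

\section{Introduction}
In \emph{influence maximization} we are given a network on $n$ vertices, a random process by which an infection spreads along its edges, and a budget $k$. The task is to choose $k$ seeds that infect as many vertices as possible in expectation. In every \emph{triggering model}, a class that contains the independent cascade model (ICM) and the linear threshold model (LTM), the objective is submodular and the greedy algorithm is a $(1-1/e)$-approximation (Kempe et al., 2003).

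The choice of model matters much more when seeds are chosen adaptively. Under \emph{full-adoption feedback}, the whole cascade of each seed is observed before the next seed is chosen. The \emph{adaptivity gap} is the ratio between the adaptive and non-adaptive optima. The \emph{greedy adaptivity gap} of Chen et al.\ (2022) is the same ratio for the two greedy algorithms. In ICM, feedback never raises the expected gain of a vertex, so adaptive greedy keeps the ratio $1-1/e$ (Golovin and Krause, 2011). In a mixture of ICM and LTM, Chen et al.\ (2022) proved that both gaps are unbounded.

The reason for the difference is that a failed attempt to infect a vertex can make it easier for its other neighbors to infect it. Such boosts multiply along a path, so the direct bound on their effect is exponential in the length of the cascade, even for models very close to ICM. In this paper we ask how far the boosts can really accumulate, and which property of a model decides this.

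\subsection{Our Results}
Suppose an attempt on a vertex fails, and that this outcome had probability $r$. Submodularity says that the chances of the other neighbors grow by a factor of at most $1/r$. In LTM they grow by exactly this factor, and in ICM they do not change. Roughly, we call a model \emph{$c$-strict} if the factor is at most $(1/r)^{1-c}$ (Definition~\ref{def:strict}). For example, if each vertex in LTM draws two in-neighbors instead of one, the model is $\frac12$-strict. Every triggering model becomes $(\gamma^2/2)$-strict after a perturbation of size $\gamma$ at each vertex.

As the first result, in Section~\ref{sec:general}, we bound the adaptivity gap of $c$-strict models on arbitrary graphs by $\exp(O(\sqrt{L\log L}))$, where $L=12c^{-1}\ln n$. For fixed $c$ this is $n^{o(1)}$. The same bound follows for the greedy adaptivity gap, and for the ratio of either greedy algorithm to the adaptive optimum.

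As the second result, in Section~\ref{sec:dag}, we show that on acyclic graphs adaptive greedy is within a factor $2+8c^{-1}\ln n$ of the adaptive optimum.

Finally, in Section~\ref{sec:lower}, we give lower bounds. ICM together with any one rule that has two negatively correlated edges already forces $\Omega(\log n)$ for both gaps and for the ratio of adaptive greedy. So that ratio is $\Theta(\log n)$ on acyclic graphs for every fixed $c\in(0,1)$. A short LTM example shows that both upper bounds fail when $c=0$. On graphs with cycles, our upper and lower bounds do not match. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
model & adaptivity gap & adaptive greedy, acyclic graphs\\
\hline\hline
ICM ($c=1$) & $O(\log n/\log\log n)$ & $\le e/(e-1)$\\
 & (de Azevedo and Hennebelle, 2026) & (Golovin and Krause, 2011)\\
\hline
fixed $c\in(0,1)$ & $\exp(O(\sqrt{\log n\log\log n}))$ (Thm~\ref{thm:general}) & $\Theta(\log n)$\\
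 & $\Omega(\log n)$ (Thm~\ref{thm:lower}) & (Thms~\ref{thm:dag}, \ref{thm:lower})\\
\hline
$c=0$ & $n^{\Omega(1)}$ (Prop~\ref{prop:lt}) & $n^{\Omega(1)}$ (Prop~\ref{prop:lt})\\
\hline
\end{tabular}
\caption{Worst cases under full-adoption feedback. The last column is the ratio of the adaptive optimum to the value of adaptive greedy.}
\label{tab}
\end{table}

\subsection{Related Work}
For ICM with full-adoption feedback, Chen and Peng (2019) proved constant adaptivity gaps on arborescences and on one-directional bipartite graphs. On general graphs, D'Angelo et al.\ (2023) proved the bound $\lceil n^{1/3}\rceil$, and de Azevedo and Hennebelle (2026) improved it to $O(\log n/\log\log n)$. For ICM itself this is stronger than our bound. Both general bounds use the fact that expected gains only decrease. The last step of our proof of Theorem~\ref{thm:general} is the batched depletion argument of de Azevedo and Hennebelle, with Proposition~\ref{prop:stable} in place of that fact. With myopic feedback, the gap of ICM is constant (Peng and Chen, 2019).

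Beyond ICM, Fujii and Sakaue (2019) obtained constant guarantees for triggering models on bipartite graphs, where cascades have length one. The closest work is that of Chen et al.\ (2022), who proved the lower bound $2^{\Omega(\log\log n/\log\log\log n)}$ on both gaps. Our lower bounds use their idea of exploiting failed attempts, and their way of simulating vertex weights. They also use the series-parallel amplification of Moore and Shannon (1956) and the Wright--Fisher process. Section~\ref{sec:dag} bounds the bias of an adaptive choice by the logarithm of the number of choices, which is a standard device (see Russo and Zou, 2016).

\section{Preliminaries}
Throughout, $G=(V,E)$ is a directed graph with $n\ge2$ vertices, $\Gamma(v)$ is the set of in-neighbors of $v$, and $1\le k\le n$. We write $A+a$ for $A\cup\{a\}$.

\subsection{Triggering Model and Strictness}
In a \emph{triggering model}, each vertex $v$ independently draws a set $T_v\subseteq\Gamma(v)$. The edge $(u,v)$ is \emph{live} if $u\in T_v$. A seed set $S$ infects the vertices it reaches by live paths, and $\sigma(S)$ is their expected number. The function $\sigma$ is monotone and submodular. In ICM the edges are live independently. In LTM we have $|T_v|\le1$, and $T_v=\{u\}$ with probability equal to the weight of $(u,v)$. Define
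\[
q_v(B)=\Pr(T_v\cap B=\emptyset),\qquad \Delta_v(b\mid B)=\Pr(b\in T_v,\ T_v\cap B=\emptyset).
\]

\begin{definition}\label{def:strict}
A triggering model is \emph{$c$-strict}, for $c\in[0,1]$, if
\[
\Delta_v(b\mid B+a)\le\left(\frac{q_v(A+a)}{q_v(A)}\right)^{c}\Delta_v(b\mid B)
\]
for every $v$, all $A\subseteq B\subseteq\Gamma(v)$ with $q_v(A)>0$, and all distinct $a,b\in\Gamma(v)\setminus B$.
\end{definition}

Every triggering model is $0$-strict. Adding the elements of a set $C$ one at a time gives, for $C$ disjoint from $A+a$,
\begin{equation}\label{eq:set}
q_v(A+a)-q_v((A+a)\cup C)\le\left(\frac{q_v(A+a)}{q_v(A)}\right)^{c}\bigl(q_v(A)-q_v(A\cup C)\bigr).
\end{equation}

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item ICM is $1$-strict.
\item If each $T_v$ is the union of $\beta$ independent LTM draws, the model is $(1-1/\beta)$-strict.
\item Take any triggering model and $\gamma\in(0,1)$. Add each $a\in\Gamma(v)$ to $T_v$ independently with probability $\gamma\Pr(a\in T_v)$, and then replace the set by $\emptyset$ with probability $\gamma$. The new model is $(\gamma^2/2)$-strict.
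\end{enumerate}
\end{proposition}
\begin{proof}
We drop the subscript $v$. Part 1 holds with equality.

For Part 2, let $w$ denote the weights. Then $q(B)=(1-w(B))^\beta$ and $\Delta(b\mid B)=\beta\int_0^{w_b}(1-w(B)-z)^{\beta-1}dz$. Adding $a$ to $B$ multiplies the integrand by at most $(1-w_a/(1-w(A)))^{\beta-1}=(q(A+a)/q(A))^{1-1/\beta}$.

For Part 3, let $p_a=\Pr(a\in T)$ and use primes for the new model. We have
\[
\Delta'(b\mid B)=(1-\gamma)\prod_{u\in B}(1-\gamma p_u)\cdot\bigl(\Delta(b\mid B)+\gamma p_b\,q(B+b)\bigr),
\]
so $\Delta'(b\mid B+a)\le e^{-\gamma p_a}\Delta'(b\mid B)$. Since $q'\ge\gamma$, we also have $\ln\frac{q'(A)}{q'(A+a)}\le\frac{q'(A)-q'(A+a)}{\gamma}\le\frac{2p_a}\gamma$.
\end{proof}

The perturbation in Part 3 is small at each vertex, although on a deep network it may change the spread considerably.

\subsection{Adaptive Policies and the Two Gaps}
A \emph{policy} $\pi$ chooses $k$ seeds one at a time, possibly at random. After each seed it learns the status of all edges that leave infected vertices. Let $\sigma(\pi,k)$ be the expected number of vertices it infects. The \emph{adaptive greedy policy} $\pi^g$ always picks a seed of largest conditional expected gain, and $S^g(k)$ is the output of the non-adaptive greedy algorithm. Put
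\[
\OA=\max_\pi\sigma(\pi,k),\qquad \ON=\max_{|S|\le k}\sigma(S).
\]
The adaptivity gap of an instance is $\OA/\ON$, and its greedy adaptivity gap is $\sigma(\pi^g,k)/\sigma(S^g(k))$.

\begin{theorem}[Kempe et al., 2003; Chen et al., 2022, Theorem 3.5]\label{thm:known}
In every triggering model, both $\sigma(S^g(k))$ and $\sigma(\pi^g,k)$ are at least $(1-1/e)\ON$.
\end{theorem}

\subsection{Explorations}
We reveal cascades one edge at a time. An \emph{exploration} maintains an infected set $I$ and, for each $w\notin I$, a set $A_w\subseteq I\cap\Gamma(w)$ of neighbors that have failed to infect $w$. All these sets start empty. Each step is chosen using the history and independent coins, and is of one of two kinds:
\begin{itemize}
\item a \emph{seeding} adds a vertex to $I$;
\item an \emph{attempt} by $a\in(I\cap\Gamma(w))\setminus A_w$ on $w\notin I$ adds $w$ to $I$ if $a\in T_w$, and otherwise adds $a$ to $A_w$.
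\end{itemize}
The triggering set of a vertex is revealed when it joins $I$. Given the history, the sets $T_w$ with $w\notin I$ are independent, each conditioned on $T_w\cap A_w=\emptyset$. So an attempt fails with probability $e^{-x}=q_w(A_w+a)/q_w(A_w)$. We call $x$ its \emph{strength}. The \emph{exposure} of $w$ is $x_w=-\ln q_w(A_w)$, the total strength of the attempts it has survived. The exposure $x(P)$ of a path $P$ is the sum of $x_w$ over its vertices other than the first.

A time is \emph{settled} if no attempt is available. At settled times $I$ is closed under live edges, and the history determines the full-adoption feedback of any subset of $I$.

The \emph{residual influence} $\rho_t(U)$ is the expected number of vertices reached from $U\setminus I$ by live paths inside $V\setminus I$, given the history at time $t$. At settled times it is the expected gain from seeding $U$. The conditioned sets then define a triggering model on $V\setminus I$, the \emph{residual model}. By Definition~\ref{def:strict}, it is $c$-strict if the original model is.

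\section{Upper Bound on General Graphs}\label{sec:general}
In this section we fix a $c$-strict model with $c>0$, put $L=12c^{-1}\ln n$, and prove the following theorem.

\begin{theorem}\label{thm:general}
For every graph and every budget, $\OA\le\exp(O(\sqrt{L\ln L}))\cdot\ON$, with an absolute implied constant.
\end{theorem}

By Theorem~\ref{thm:known}, the same bound holds for the greedy adaptivity gap, for $\OA/\sigma(S^g(k))$ and for $\OA/\sigma(\pi^g,k)$.

The idea is as follows. Strictness gives the residual influence a negative drift that is proportional to its fluctuations. It therefore stays concentrated as long as each attempt concerns only a small part of it. An attempt on a vertex that carries a large part is different, since one lucky failure can cause a large jump. We cancel these jumps by a penalty, and show that the total penalty is small. A path with a large penalty is handled by restarting it at a penalized vertex. Each restart uses up exposure, and Section~\ref{sec:paths} shows that only $L$ units are available.

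\subsection{Live Paths Have Small Exposure}\label{sec:paths}
\begin{lemma}\label{lem:paths}
In any exploration, the following holds with probability at least $1-n^{-2}$. At every settled time and for all $u,s\notin I$, the conditional probability that there are live paths from $u$ to $s$, all of exposure greater than $L$, is at most $n^{-2}$.
\end{lemma}
\begin{proof}
Fix $u\ne s$. If $u$ reaches $s$, we build a random live path $\Pi$ backwards from $s$. Suppose the part built so far starts at $w\ne u$. Let $Z_w$ be the set of vertices that $u$ reaches by live paths avoiding this part. Choose the predecessor of $w$ uniformly from $T_w\cap Z_w$, which is nonempty by induction.

Fix a simple path $P$ from $u$ to $s$, and let $b_w$ be the predecessor of $w$ on it. Fix also the triggering sets of $u$ and of the vertices outside $P$. If $P$ is live, then $Z_w$ consists of the vertices before $w$ on $P$ and those they reach through vertices outside $P$. It is therefore determined by what we have fixed. So, given also $\Pi=P$, the remaining sets $T_w$ are independent, with their original laws reweighted by $\mathbf 1[b_w\in T_w]/|T_w\cap Z_w|$.

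Under this conditioning, consider an attempt of finite strength $x$ by $a$ on such a vertex $w$. Drop the subscript $w$. The attempt fails with probability $m(A+a)/m(A)$, where
\[
m(B)=\E\left[\frac{\mathbf 1[b\in T,\ T\cap B=\emptyset]}{|T\cap Z|}\right]
\]
under the original law. If $a=b$ this is zero. Otherwise, define $m'$ like $m$, with $Z\setminus\{a\}$ in place of $Z$. Draw $z$ uniformly from $[0,1]$, and let $C$ contain each in-neighbor in $Z\setminus\{a,b\}$ independently with probability $z$. Since $\int_0^1(1-z)^{j-1}dz=1/j$, we have $m'(B)=\E\,\Delta(b\mid B\cup C)$. Strictness gives $m'(A)\ge e^{cx}m'(A+a)$.

Now $m(A+a)=m'(A+a)$. On sets $T\ni a$, the denominator in $m$ is at most twice that in $m'$. Hence
\[
m(A)\ge m(A+a)+\tfrac12\bigl(m'(A)-m'(A+a)\bigr)\ge\tfrac12(1+e^{cx})\,m(A+a)\ge e^{cx/2}m(A+a).
\]
So the attempt fails with probability at most $e^{-cx/2}$.

Let $Y_t=e^{c\,x(\Pi)/2}$ if $\Pi$ exists and avoids $I$, and let $Y_t=0$ otherwise. Only failed attempts on $\Pi\setminus\{u\}$ increase $Y_t$, so $Y_t$ is a supermartingale under the conditioning above. It follows that $\E[Y_t\mid\text{history at time }t]$ is a nonnegative supermartingale with initial value at most $1$. It stays below $n^4$ with probability at least $1-n^{-4}$.

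At a settled time with $s\notin I$, every live path to $s$ avoids $I$. The event in the lemma thus implies $Y_t\ge e^{cL/2}=n^6$. Markov's inequality and a union bound over $u,s$ finish the proof.
\end{proof}

\subsection{Penalizing Large Jumps}
Fix a set $U$. Given \emph{penalties} $y_w\ge0$, with $y_w=0$ on $U$, define $R_t$ like $\rho_t(U)$ except that each vertex $w$ is also deleted independently with probability $1-e^{-2y_w}$. Put $X_t=\sum_w\min\{1,y_w\}$.

\begin{lemma}\label{lem:track}
Let $t_0$ be a stopping time and let $\tau,\delta>0$. One can maintain penalties, determined by the history and satisfying $y_w\le x_w$ for $w\notin I$, such that with probability at least $1-\delta$,
\[
R_t+\frac\tau2X_t\le\rho_{t_0}(U)+\frac\tau c\ln\frac1\delta\qquad\text{for all }t\ge t_0.
\]
\end{lemma}
\begin{proof}
All penalties are zero at time $t_0$. Let $M_t=R_t+\frac\tau2X_t$ and $\lambda=c/\tau$. By the maximal inequality, it suffices to make $e^{\lambda M_t}$ a supermartingale. Seedings and attempts on $U$ do not increase $M_t$.

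Consider an attempt of strength $x$ on $w\notin U$. Let $C$ be the random set reached from $U$, as in the definition of $R_t$, when $w$ is deleted. Let $N$ be the number of additional vertices that would be reached from $w$, including $w$. Neither depends on $T_w$. So $R_t=\E|C|+F$, where
\[
F=e^{-2y_w}\E\left[N\cdot\frac{q_w(A_w)-q_w(A_w\cup C)}{q_w(A_w)}\right].
\]
The attempt does not change $\E|C|$. If it succeeds, $F$ becomes $0$. If it fails, then by \eqref{eq:set} $F$ is multiplied by at most $e^{(1-c)x}$, before any change of penalty. We may assume $x<\infty$.

If $F>\tau$, put $x^\circ=0$. Otherwise let $x^\circ$ be the largest number in $[0,x]$ with $Fe^{(1-c)x^\circ}\le\tau$. Put $F^\circ=Fe^{(1-c)x^\circ}$ and $d=x-x^\circ$. If the attempt fails, we increase $y_w$ by $d$. Since $d>0$ implies $F^\circ\ge\tau$, the new value of $F$ is at most
\[
F^\circ e^{-d}\le F^\circ-\tfrac\tau2\min\{1,d\}.
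\]
Thus $M_t$ changes by at most $F^\circ-F$ on failure, and by $-F$ on success. It remains to check that
\begin{equation}\label{eq:check}
e^{-x}\bigl(e^{\lambda F^\circ}-1\bigr)\le e^{\lambda F}-1.
\end{equation}
This is clear if $F^\circ=F$. Otherwise $0<\lambda F<\lambda F^\circ\le c$. For $0<z\le c$, the derivative of $\ln(e^z-1)$ with respect to $\ln z$ is $ze^z/(e^z-1)\le1+z\le1+c$. Therefore $e^{\lambda F^\circ}-1\le e^{(1+c)(1-c)x^\circ}(e^{\lambda F}-1)$, which gives \eqref{eq:check}.
\end{proof}

\subsection{Residual Influence Is Stable}
Put $h=\sqrt{L\ln L}$ and
\[
Q=1+e^{2h+2}L\,(2L+2)^{L/h+1}=\exp\bigl(O(\sqrt{L\ln L})\bigr).
\]
The next proposition says that once every small set has had small residual influence, possibly at different times, none of them becomes much larger again.

\begin{proposition}\label{prop:stable}
Let $j\ge1$ be an integer and $\tau\ge1$. For each nonempty $U$ with $|U|\le j$, let $t_U$ be a stopping time such that $\rho_{t_U}(U)\le j\tau$ whenever $t_U<\infty$. With probability at least $1-2n^{-2}$, at every settled time $t\ge\max_Ut_U$ we have $\rho_t(U)\le Qj\tau$ for all these $U$.
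\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:track} to each of the at most $n^j$ sets, with $t_0=t_U$ and $\delta=n^{-j-2}$. Each set has its own penalties. The right-hand side in that lemma is at most $j\tau+j\tau L/4\le j\tau L/2$. So with probability at least $1-2n^{-2}$, the conclusion of Lemma~\ref{lem:paths} holds and every $U$ satisfies
\begin{equation}\label{eq:good}
R_t\le j\tau L,\qquad X_t\le jL\qquad(t\ge t_U).
\end{equation}
Fix such a history up to a settled time $t\ge\max_Ut_U$. All expectations below are conditional on it.

For real $H$, define $\rho^H(U)$ like $\rho_t(U)$, allowing only paths of exposure at most $H$. This function is subadditive in $U$. Put $K(H)=\max_{|U|\le j}\rho^H(U)$, which is zero for $H<0$. We claim that
\begin{equation}\label{eq:rec}
K(H)\le e^{2h+2}j\tau L+(2L+2)\,K(H-h).
\end{equation}

Fix $U$ and its penalties. For each realization and each vertex $s$ counted in $\rho^H(U)$, choose a simple live path $P_s$ from $U$ to $s$ that has exposure at most $H$ and meets $U$ only in its first vertex. Let $y(P_s)$ be its total penalty.

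If $y(P_s)\le h+1$, the path survives the random deletions with probability at least $e^{-2h-2}$. The expected number of such $s$ is therefore at most $e^{2h+2}R_t$.

If $y(P_s)>h+1$, let $w^*$ be the first vertex at which the running total of the penalties exceeds $h$. The penalties from $w^*$ onwards, including $w^*$, sum to more than $1$. Let $W$ contain each vertex $w$ independently with probability $\min\{1,y_w\}$. With probability at least $1-1/e>1/2$, it contains a vertex of $P_s$ at or after $w^*$. As $y_w\le x_w$, the part of $P_s$ that starts at this vertex has exposure at most $H-h$. The expected number of such $s$ is therefore at most
\[
2\E\rho^{H-h}(W)\le2\E\lceil|W|/j\rceil\,K(H-h)\le2(X_t/j+1)\,K(H-h).
\]
Together with \eqref{eq:good}, this proves \eqref{eq:rec}.

Unrolling \eqref{eq:rec} gives $K(L)\le(Q-1)j\tau$. Summing the bound of Lemma~\ref{lem:paths} over all pairs gives $\rho_t(U)\le\rho^L(U)+1\le Qj\tau$.
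\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Let $\tau=\ON/k\ge1$ and $r=\lceil3\log_2n\rceil$. We run an exploration with $r+k$ rounds, and let it settle after each round. In each of the first $r$ rounds we seed a set of $k$ vertices of largest residual influence. In the last $k$ rounds we seed the vertices that an optimal policy, started from scratch, would choose. This is possible because our infected set contains the policy's. The expected number of vertices we infect is at least $\OA$.

Apply Proposition~\ref{prop:stable} with $j=k$ and all $t_U=0$. Except with probability $2n^{-2}$, each of the $r$ batches has residual influence at most $Q\,\ON$.

Let $B$ be a batch that satisfies this bound, and let $\rho$ be the residual influence just before it. By submodularity, some $b\in B$ has $\rho(B)-\rho(B\setminus\{b\})\le\rho(B)/k$. By submodularity and the optimality of $B$, every $v$ then satisfies
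\[
\rho(B+v)-\rho(B)\le\rho((B\setminus\{b\})+v)-\rho(B\setminus\{b\})\le Q\tau.
\]
The left-hand side is the expected residual influence of $v$ after the round. So that influence is at most $2Q\tau$ with conditional probability at least $1/2$.

Let $t_v$ be the first end of a round at which $v$ has residual influence at most $2Q\tau$. Outside a further event of probability $n2^{-r}\le n^{-2}$, every $t_v$ occurs within the first $r$ rounds. Apply Proposition~\ref{prop:stable} again, with $j=1$, these stopping times, and $2Q\tau$ in place of $\tau$. With total failure probability at most $5n^{-2}$, each of the last $k$ seeds has residual influence at most $2Q^2\tau$ when it is chosen.

The expected gain of a round is the expected residual influence of its seeds, and residual influence never exceeds $n$. Hence
\[
\OA\le rQ\,\ON+2Q^2\ON+5n^{-2}(r+k)n=\exp\bigl(O(\sqrt{L\ln L})\bigr)\ON.\qquad\qed
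\]

\section{Adaptive Greedy on Acyclic Graphs}\label{sec:dag}
In this section we show that adaptive greedy loses only a logarithmic factor when the graph has no directed cycle.

\begin{theorem}\label{thm:dag}
In a $c$-strict model on an acyclic graph, with $c>0$,
\[
\OA\le(2+8c^{-1}\ln n)\,\sigma(\pi^g,k).
\]
\end{theorem}

The theorem follows from the next proposition. To prove it, we write the advantage of a policy as the expectation of a sum that records only the interactions between different cascades. For a fixed sequence of seeds we can reveal this sum in topological order, instead of the order of time, and strictness then gives it an exponential tail.

\begin{proposition}\label{prop:dag}
In the setting of Theorem~\ref{thm:dag}, suppose that $\sigma(\{v\})\le\tau$ for all $v$. Then every policy satisfies $\sigma(\pi,k)\le k\tau(1+8c^{-1}\ln n)$.
\end{proposition}
\begin{proof}
Number the vertices $1,\dots,n$ in topological order, and write $[w]=\{1,\dots,w\}$ and $f_w=1-q_w$. For $C\subseteq[w]$, let $\Phi_w(C)$ be the expected number of vertices reached from $C$ by live paths whose vertices after the first are all larger than $w$. This expectation is under the original law. For $C\subseteq[w-1]$, put $D_w(C)=\Phi_w(C+w)-\Phi_w(C)$. Then
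\[
0\le D_w(C)\le\sigma(\{w\})\le\tau,\qquad\Phi_{w-1}(C)=\Phi_w(C)+f_w(C)D_w(C).
\]
Given a realization and seeds $v_1,\dots,v_k$, let $I_t$ be the set infected by the first $t$ seeds. Put $C_t=I_t\setminus I_{t-1}$ and $D_{w,t}=D_w(C_t\cap[w-1])$. Telescoping $\Phi_w(C_t\cap[w])$ over $w$ gives
\begin{equation}\label{eq:tele}
|C_t|=\sum_wD_{w,t}\bigl(\mathbf 1[w\in C_t]-f_w(C_t)\bigr).
\end{equation}
Let $J_{w,t}=\mathbf 1[T_w\cap I_{t-1}=\emptyset]$. Let $p_{w,t}=1-q_w(I_t)/q_w(I_{t-1})$, or $0$ if the denominator vanishes. Define
\[
Y_w=\sum_tD_{w,t}\bigl(J_{w,t}\,p_{w,t}-f_w(C_t)\bigr),\qquad Z=\sum_wY_w.
\]
Suppose the seeds are chosen by $\pi$. Condition on the history up to the choice of $v_t$ and on $T_1,\dots,T_{w-1}$. This fixes $D_{w,t}$ and $f_w(C_t)$. If $w\ne v_t$, then $w$ joins $C_t$ with probability $\mathbf 1[w\notin I_{t-1}]p_{w,t}\le J_{w,t}p_{w,t}$. If $w=v_t$, then $p_{w,t}=f_w(C_t)=0$ and the term in \eqref{eq:tele} is at most $\tau$. Hence
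\begin{equation}\label{eq:bias}
\sigma(\pi,k)\le k\tau+\E\max_{v_1,\dots,v_k}Z.
\end{equation}

Now fix the sequence of seeds, and put $\epsilon=c/8$ and $\lambda=\epsilon/\tau$. We claim that
\begin{equation}\label{eq:mgf}
\E[e^{\lambda Y_w}\mid T_1,\dots,T_{w-1}]\le1.
\end{equation}
Under this conditioning only the $J_{w,t}$ are random. Drop the subscript $w$ and put $x_t=-\ln q(I_{t-1})$. Terms with $x_t=\infty$ are nonpositive, and we discard them. The events $J_t=1$ are nested, so we may write $J_t=\mathbf 1[\xi>x_t]$ for an exponential variable $\xi$ of mean $1$. Applying \eqref{eq:set} to the elements of $I_{t-1}$ one at a time gives $e^{-x_t}p_t\le e^{-cx_t}f(C_t)$, that is,
\begin{equation}\label{eq:f}
f(C_t)\ge e^{-(1-c)x_t}p_t.
\end{equation}
Let $a_t=\lambda D_tp_t$ and $S=\sum_ta_tJ_t$. Since $p_t\le\min\{1,x_{t+1}-x_t\}$, we have $0\le S\le\epsilon(\xi+1)$. Thus $\E[e^S\mid\xi>x]\le e^{\epsilon(x+1)}/(1-\epsilon)\le e^{\epsilon(x+3)}$, and
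\[
0\le\Cov(J_t,e^S)\le e^{-x_t}(1-e^{-x_t})\bigl(e^{\epsilon(x_t+3)}-1\bigr)\le e^{-x_t}(e^{cx_t}-1).
\]
For the last step, use $\epsilon(x+3)\le cx$ when $x\ge1$, and use $1-e^{-x}\le x$ and $e^{4\epsilon}-1\le c$ when $x<1$. By convexity of the logarithmic moment generating function, and because $\E e^S\ge1$,
\[
\ln\E e^S\le\frac{\E[Se^S]}{\E e^S}\le\E S+\sum_ta_t\Cov(J_t,e^S)\le\sum_ta_te^{-(1-c)x_t}.
\]
By \eqref{eq:f} this is at most $\lambda\sum_tD_tf(C_t)$, which proves \eqref{eq:mgf}.

As $Y_w$ depends only on $T_1,\dots,T_w$, we get $\E e^{\lambda Z}\le1$ for each of the $n^k$ sequences. By Jensen's inequality, $\E\max Z\le\lambda^{-1}k\ln n$. Substituting this in \eqref{eq:bias} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
Let $g_t=\sigma(\pi^g,t)$ and $\alpha=1+8c^{-1}\ln n$. After $t$ greedy seeds, simulate an optimal policy from scratch. In the residual model this is a randomized policy, because the triggering sets of the infected vertices are independent of the others. The residual model is acyclic and $c$-strict, and its largest single-vertex influence is the expected gain of the next greedy seed. Proposition~\ref{prop:dag} gives $\OA\le g_t+k\alpha(g_{t+1}-g_t)$. Hence $g_k\ge(1-e^{-1/\alpha})\OA\ge\OA/(\alpha+1)$.
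\end{proof}

\section{Lower Bounds}\label{sec:lower}
In Section~\ref{sec:log} we show that a logarithmic loss occurs arbitrarily close to ICM. In Section~\ref{sec:poly} we show that strictness cannot be dropped. A \emph{follower} of $v$ is a new vertex whose only in-edge comes from $v$ and is always live. A \emph{star} is an isolated vertex together with followers.

\subsection{One Negatively Correlated Rule Suffices}\label{sec:log}
\begin{theorem}\label{thm:lower}
Fix a distribution $\mathcal D$ of a set $T\subseteq\{a,b\}$ with $\Pr(a\notin T)>0$ and $\Pr(b\in T\mid a\notin T)>\Pr(b\in T)$. Consider acyclic instances in which every vertex follows either ICM or $\mathcal D$. There are arbitrarily large such instances with $\sigma(\pi^g,k)/\ON=\Omega(\log n)$, and arbitrarily large ones with $\OA/\sigma(\pi^g,k)=\Omega(\log n)$.
\end{theorem}

The first ratio is a lower bound on both gaps. For $c\in(0,1)$, let each edge be live with probability $1/2$, and with probability $2^{-c}$ given that the other is not live. This rule is $c$-strict and tends to ICM as $c\to1$. So Theorem~\ref{thm:dag} is tight in $n$ for every such $c$.

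The construction uses a gadget in which a run of failed attempts, of probability $2^{-O(K)}$, multiplies the value of one vertex by $\Omega(K)$. We place the gadgets in a critical branching process. A cascade then meets a new gadget in every generation on average, while its expected final gain stays the same.

\begin{proof}
Let $y=\Pr(b\in T)$ and $z=\Pr(b\in T\mid a\notin T)$, so that $0<y<z$. Let $K$ be a large power of two. Implied constants may depend on $\mathcal D$.

\emph{Links.} A \emph{link of order $j$} joins a tail to a head by $\lfloor y^{-j}/2\rfloor$ internally disjoint paths, each with $j$ inner vertices. It also has one \emph{attacker} vertex. Each inner vertex follows $\mathcal D$, where $b$ is its predecessor and $a$ is the attacker. The edges into the head are always live. All other vertices in the construction follow ICM.

The tail reaches the head with probability at most $1/2$. If no edge of the attacker into the link is live, the tail fails to reach the head with probability at most $\exp(-\lfloor y^{-j}/2\rfloor z^j)$. Let $j_i$ be the least order for which this bound is at most $e^{-2i}$. Then $j_i=O(\log(i+1))$, and the link has $(i+1)^{O(1)}$ vertices.

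\emph{Gadgets.} Take a complete binary tree with $K$ leaves, directed away from its root. Replace each edge into a node of height $i-1$ by a link of order $j_i$. The number of inner vertices is $\sum_iK2^{1-i}(i+1)^{O(1)}=O(K)$. Put the $2K-2$ attackers on a directed path that starts at a further vertex, the \emph{owner}, and give each edge of this path probability $1/2$.

By induction on the height, a tree node reaches at most one leaf in expectation, and so does an inner vertex. An attacker therefore reaches at most two. The owner reaches some expected number $\mu\le1$.

When the owner is infected, call the gadget \emph{lucky} if all attackers become infected and none of their edges into the links is live. This has probability $p=2^{-\Theta(K)}$. In a lucky gadget the root is uninfected, and it reaches each leaf with conditional probability at least $1-\sum_ie^{-2i}\ge1/2$.

\emph{The network.} Put $\ell=\lceil4/p\rceil$, $m=\ell^5$ and $N=m^2$. Take layers $V_0,\dots,V_\ell$ of $N$ vertices each. For $i<\ell$, each vertex of $V_i$ is the owner of its own gadget. Every leaf of this gadget has an edge of probability $1/N$ to every vertex of $V_{i+1}$. The owner has an edge of probability $(1-\mu)/N$ to every vertex of $V_{i+1}$. Let $\omega$ be the number of vertices so far, and give each vertex of $V_\ell$ $\omega$ followers. The network has $2^{\Theta(K)}$ vertices.

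By backward induction, each owner and each leaf reaches at most one vertex of $V_\ell$ in expectation, and so every vertex reaches at most two. Hence
\begin{equation}\label{eq:prior}
\sigma(\{v\})\le3\omega\quad\text{for all }v.
\end{equation}

\emph{A two-phase policy.} In the first phase we seed $m$ vertices of $V_0$. In the second we seed the roots of $m$ lucky gadgets. We follow each phase layer by layer. Call a gadget \emph{entered} if its owner is newly infected or its root is seeded.

Suppose that at most $2Km$ gadgets of $V_i$ are entered, and that at most $2m$ vertices of $V_{i+1}$ were infected in an earlier phase. Let $Y$ be the number of newly infected leaves in these gadgets plus $1-\mu$ times the number of newly infected owners. It is a sum of at most $2Km$ independent terms in $[0,K+1]$. Given these leaves and owners, each uninfected vertex of $V_{i+1}$ is infected independently, with probability between $Y/N-(Y/N)^2$ and $Y/N$. So the number $X$ of new infections in $V_{i+1}$ has conditional mean $Y\pm O(K^4)$ and conditional variance at most $Y$. It follows that $\E(X-\E Y)^2=O(K^3m)$, and
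\begin{equation}\label{eq:step}
\Pr\Bigl(|X-\E Y|>\frac m{2\ell}\Bigr)=O(K^3\ell^2/m)=o(1/\ell).
\end{equation}

In the first phase, $\E Y$ is the number of infected vertices of $V_i$. By \eqref{eq:step}, with probability $1-o(1)$ every layer has between $m/2$ and $3m/2$ infected vertices. By Chebyshev's inequality, a layer with at least $m/2$ infected owners has at least $pm/4$ lucky gadgets, except with probability $O(1/(pm))=o(1/\ell)$. So with probability $1-o(1)$ there are at least $\ell pm/4\ge m$ lucky gadgets.

Condition on such a first phase. The gadgets of uninfected owners still have their original law. In the second phase, $\E Y$ is therefore the number of newly infected vertices of $V_i$, plus between $K/2$ and $K$ for each root seeded in that layer. By \eqref{eq:step} and induction, with probability $1-o(1)$ no layer has more than $Km+m/2$ new infections, and $V_\ell$ has at least $Km/2-m/2$. The $m$ roots thus have residual influence $\Omega(Km\omega)$.

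\emph{The two instances.} For the first, add a vertex with always-live edges to $m$ vertices of $V_0$, and let $k=m+1$. By \eqref{eq:prior}, $\ON=O(m\omega)$. The new vertex has influence $\Omega(m\omega)$, so $\pi^g$ chooses it first, which carries out the first phase. Theorem~\ref{thm:known}, applied to the residual model, gives $\sigma(\pi^g,k)=\Omega(Km\omega)$.

For the second, add instead $2m$ stars of $4\omega$ vertices each, and let $k=2m$. By \eqref{eq:prior}, $\pi^g$ seeds the centers and infects $8m\omega$ vertices. The two-phase policy gives $\OA=\Omega(Km\omega)$. In both instances $K=\Theta(\log n)$.
\end{proof}

\subsection{Without Strictness}\label{sec:poly}
\begin{proposition}\label{prop:lt}
There are arbitrarily large acyclic LTM instances with $\OA\ge n^{1/6}\max\{\ON,\sigma(\pi^g,k)\}$.
\end{proposition}
\begin{proof}
Let $W$ be large, and take a sequence of $\lceil W\ln W\rceil$ blocks. A block has layers $0,\dots,W^2$ of $W$ vertices each. Every vertex outside layer $0$ picks a uniformly random in-neighbor in the previous layer. One vertex of layer $0$, the \emph{source}, has no in-neighbor. The others pick uniformly from the last layer of the previous block, or pick a common root if the block is the first. Let $\omega$ be the number of vertices so far, and give each vertex of the final layer $\omega$ followers. Put $k=1+\lceil2\ln W\rceil$, and add $k$ stars of $3\omega$ vertices each. Then $n=\Theta(W^5\log W)$.

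The chain of ancestors of a vertex in the final layer contains any given vertex of an earlier layer with probability at most $1/W$. It contains the root with probability at most $(1-1/W)^{W\ln W}\le1/W$. So every vertex outside the stars has influence at most $2\omega$, and $\ON=\sigma(\pi^g,k)=3k\omega$.

Two vertices in the last layer of a block have different ancestors in layer $0$ with probability at most $e^{-W}$. Hence, with probability $1-o(1)$, the last layer of every block has a single ancestor in layer $0$. The ancestor of a fixed vertex is the source with probability $1/W$, independently across blocks. So with probability $1-o(1)$ the single ancestor is the source in at most $k-1$ blocks.

Seed the root, and then repeatedly seed the source of the first block whose last layer is uninfected. On the events above, $k$ seeds infect the whole final layer. Thus $\OA\ge(1-o(1))W\omega$, and the ratio is $\Omega(W/\log W)$, which exceeds $n^{1/6}$ for large $W$.
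\end{proof}

\section{Conclusion and Open Problems}
The two standard diffusion models are both exceptional for adaptive seeding. The constant guarantee of adaptive greedy in ICM is lost under arbitrarily weak negative correlation. The polynomial advantage that adaptivity can have in LTM is lost under any fixed amount of strictness.

The main open problem is to close the distance between $\Omega(\log n)$ and Theorem~\ref{thm:general}. We expect the gap to be polylogarithmic for fixed $c$. The proof of Proposition~\ref{prop:dag} needs an order in which all attempts on a vertex are known before any of them is resolved, and cycles rule out such an order. The correct dependence on $c$ is also open, as is the existence of an efficient policy with a constant approximation ratio for strict models.

\end{document}
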